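# An antithetic refinement of the vanilla Rao–Blackwellization of Metropolis–Hastings algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc and Robert [*Ann. Statist.* **39** (2011) 261–277] spend $k$ extra target evaluations per accepted value to lower the asymptotic variance of a Metropolis–Hastings estimator from $V_0$ to $V_k$. This variance never falls below that of an ideal importance sampling estimator. We show that $2\ell$ spare moves per iteration, at which the target is never evaluated, turn $V_k$ into exactly $V_k/(2\ell+1)$. The result holds for every $k$, for every irreducible Metropolis–Hastings algorithm, and simultaneously for all functions with finite asymptotic variance. The modified sampler keeps the target invariant and satisfies a finite-sample error bound however it is tuned. For $k=0$, the factor $2\ell+1$ is the best that can be guaranteed from as many proposals and their Hastings ratios.

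## 1. Introduction

Let $\pi$ be a target density on a standard Borel space $\mathcal X$ and let $q(y|x)$ be a proposal density. The Metropolis–Hastings algorithm moves from $x$ to a proposed value $y$ when a uniform variable falls below
$$
\alpha(x,y)=1\wedge\rho(x,y),\qquad \rho(x,y)=\frac{\pi(y)q(x|y)}{\pi(x)q(y|x)} .
$$
It therefore accepts with probability $p(x)=\int\alpha(x,y)q(y|x)\,dy$. Its output consists of accepted values $\mathfrak z_i$ and holding times $\mathfrak n_i$.

Building on Casella and Robert (1996), Douc and Robert (2011) replace $\mathfrak n_i$ by a less variable weight. Given $k\in\{0,1,\dots,\infty\}$ further independent proposals $y_1,\dots,y_k$ from $x=\mathfrak z_i$, their weight can be written
$$
\hat\xi_i^k=A+B\,\mathfrak n_i,\qquad A=\sum_{0\le j<k}\prod_{l\le j}\{1-\alpha(x,y_l)\},\qquad B=\prod_{l\le k}\{1-\alpha(x,y_l)\}. \tag{1}
$$
Given $x$, it has mean $1/p(x)$ and variance $v_k(x)\le\{1-p(x)\}/p^2(x)$. Their Theorem 1 states that the weighted average of $h$ over $M$ accepted values satisfies a central limit theorem at rate $\sqrt M$, with variance
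$$
V_k=\Gamma+\pi(p)\,\pi\big(p\,v_k\,\{h-\pi(h)\}^2\big). \tag{2}
$$
Here $\Gamma$ is the variance obtained with the ideal weights $1/p(\mathfrak z_i)$. Each extra proposal costs a target evaluation, and $V_k\ge\Gamma$ however many are used. For independence samplers and Gaussian random walks, $\Gamma\ge V_0/2$ (see Section 3).

Several other methods address this limitation. Iliopoulos and Malefaki (2013) prove that estimated weights improve on $\Gamma$ for independence samplers and for finite supports. Rudolf and Sprungk (2020) reweight the proposals, which removes correlation terms but gives no general ordering with $V_0$. Recycling the rejected values can even increase the variance [Delmas and Jourdain (2009)]. For geometrically ergodic chains, Mijatović and Vogrinc (2018) obtain arbitrarily small variances by approximately solving the Poisson equation of $h$.

The result closest in form to ours is due to Hu, Ma and Eun (2025), following Doshi, Hu and Eun (2023). On a finite space, they divide the asymptotic variance by a prescribed factor, without extra draws, by tilting the target against the visit count of each state. Ding and Anantharam (2026) also use self-avoidance on finite spaces. Hu et al. (2026) carry the repulsion to general spaces through a running average of the score $\nabla\log\pi$.

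This paper keeps the acceptance rule and the formula (1), and changes how the proposal and the uniform variable are chosen. Each iteration draws $2\ell+1$ moves and tests only one. We prove that (2) then becomes
$$
\frac{V_k}{2\ell+1}\qquad\text{for every }k\in\{0,1,\dots,\infty\},
$$
with no additional target evaluation. Neither smoothness nor a rate of ergodicity is needed, and the sampler does not depend on $h$.

The construction borrows several ideas. Reversing a move by rescaling its uniform variable appears in Murray and Elliott (2012) and Neal (2020). Discouraging the reversed move is the principle of Neal (2004); see also Andrieu and Livingstone (2021). Returning random bits to a stack comes from bits-back coding [Townsend, Bird and Barber (2019)], and balancing a sample by choosing between draws is studied by Dwivedi et al. (2019). The proofs use forward and backward martingales [Lyons and Zheng (1988)] and the resolvent approximation of Kipnis and Varadhan (1986).

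Section 2 defines the sampler and derives its basic properties. Section 3 contains the central limit theorem, a finite-sample bound and the optimality of the factor. Section 4 works out two examples.

## 2. The antithetic solution

We first absorb the $k$ proposals of (1) into the state. A *state* is $w=(x,y_1,\dots,y_k)$, and $\mu$ is its law when $x\sim\pi$ and the $y_j$ are i.i.d. from $q(\cdot|x)$. Thus $A$ and $B$ are functions of $w$. For $k=0$ we have $w=x$, $A=0$ and $B=1$.

A *move* with origin $w$ is a triple $e=(w,w',u)$, where $w'=(x',y_1',\dots,y_k')$. Its law $\kappa(w,\cdot)$ is obtained by drawing $x'\sim q(\cdot|x)$, then i.i.d. $y_j'\sim q(\cdot|x')$, and an independent uniform $u$. Let $\lambda=\mu\otimes\kappa$ and $I(e)=\mathbb I\{u<\alpha(x,x')\}$. The *reversed move* is
$$
e^*=\begin{cases}(w',w,u/\rho(x,x')),& I(e)=1,\\ e,& I(e)=0.\end{cases}
$$
The origin of $e^*$ is the next state of the algorithm.

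The map $e\mapsto e^*$ is an involution that preserves $\lambda$. Indeed, on accepted moves, put $v=u/\alpha(x,x')$. By detailed balance, $\lambda$ is there the product of a symmetric measure in $(w,w')$ and of Lebesgue measure in $v\in(0,1)$. The map exchanges $w$ and $w'$ and keeps $v$.

A function of the state is viewed as a function of the move through its origin. We write
$$
\phi^*(e)=\phi(e^*),\qquad \kappa\phi(w)=\int\phi(e)\,\kappa(w,de),\qquad\bar\phi=\phi-\kappa\phi .
$$
The symbol $\|\cdot\|$ denotes the norm of $L^2(\lambda)$ for functions and the $L^2$ norm for random variables.

Fix an integer $\ell\ge0$ and put $m=2\ell+1$. Fix also a *labelling*, that is, a measurable map $c$ from moves to $\{1,\dots,K\}$. The sign of an ordered pair of moves is $s(e,e')=\operatorname{sgn}\{c(e)-c(e')\}$. For each level $j\in\{1,\dots,\ell\}$ and each set $\tau$ of two distinct labels, we keep an infinite stack of signs $\pm1$. The collection $S$ of all stacks is *fair* if its signs are independent and uniform. There are two operations.

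* To *read* a pair at level $j$ and state $w$, draw two independent moves from $\kappa(w,\cdot)$. If their labels differ, remove the top sign of the corresponding stack and order the pair so that it has this sign. Otherwise keep the order of drawing.
* To *write* a pair $(e,e')$ at level $j$, put $-s(e,e')$ on top of the corresponding stack if the labels differ. Otherwise do nothing.

The run starts from a state $W_0$ and independent fair stacks $S_0$. Iteration $t$ takes $(W_{t-1},S_{t-1})$ to $(W_t,S_t)$ as follows, with $j$ ranging over $\{1,\dots,\ell\}$.

1. *Departure.* At $W_{t-1}$, read $(b^t_{j-1},b^t_j)$ at each odd level $j$. If $\ell$ is even, draw $b^t_\ell\sim\kappa(W_{t-1},\cdot)$. Then write $(b^t_{j-1},b^t_j)$ at each even level $j$.
2. *Metropolis–Hastings step.* Put $a_0^t=(b_0^t)^*$ and let $W_t$ be its origin.
3. *Arrival.* At $W_t$, read $(a^t_{j-1},a^t_j)$ at each even level $j$. If $\ell$ is odd, draw $a^t_\ell\sim\kappa(W_t,\cdot)$. Then write $(a^t_{j-1},a^t_j)$ at each odd level $j$.

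We denote by $X_t$ the first component of $W_t$. For $\ell=0$ this is the ordinary algorithm. For $\ell=1$, the sampler compares the way back with a spare move, and later makes the opposite choice between two fresh moves with the same labels.

Each iteration draws $m$ moves and tests only $b_0^t$. The quantities $A$ and $B$ are computed only at visited states. In practice the stacks start empty, and a coin is tossed whenever an empty stack is read. For finite $k$, an iteration thus takes $m(k+1)$ draws from $q$ and $O(m)$ label and stack operations.

Throughout this section the run has length $N$ and is *stationary*, meaning that $W_0\sim\mu$.

**Lemma 1.** *The run has the following properties.*

1. *Each $(W_t,S_t)$ has the law of $(W_0,S_0)$. Given $W_{t-1}$, the moves $b_0^t,\dots,b_\ell^t$ are i.i.d. with law $\kappa(W_{t-1},\cdot)$.*
2. *Its law is invariant under the reversal*
$$
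(W_t,S_t)\mapsto(W_{N-t},-S_{N-t}),\qquad (b_j^t,a_j^t)\mapsto(a_j^{N+1-t},b_j^{N+1-t}).
$$

*Proof.* Let $w\sim\mu$, let $\mathbf e=(e_0,\dots,e_\ell)$ be i.i.d. from $\kappa(w,\cdot)$, and let $R$ be an independent fair collection of stacks. Let $J$ be the set of odd levels or the set of even levels. Denote by $R_J^\pm$ the collection obtained by putting the nonzero signs $\pm s(e_{j-1},e_j)$, $j\in J$, on the corresponding stacks of $R$.

The pairs of indices $\{j-1,j\}$, $j\in J$, are disjoint. Condition on $w$, on the unordered pairs of moves, and on the moves outside these pairs. The orders of the pairs are then independent and uniform. Hence $R_J^\pm$ is fair and independent of the conditioning variables.

Describe a departure or an arrival by its state, its initial stacks, its moves and its final stacks. By the preceding observation, a departure started from $\mu$ and independent fair stacks has the law of
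$$
(w,R^+_{\rm odd},\mathbf e,R^-_{\rm even}).
$$
Since $e_0$ belongs to no even pair, it ends with $b_0\sim\lambda$ and independent fair stacks. Step 2 preserves this law. The arrival therefore has the law of
$$
(w,R^+_{\rm even},\mathbf e,R^-_{\rm odd}),
$$
and ends with fair stacks independent of $w$. This proves the first assertion.

Since $-(R_J^\pm)=(-R)_J^\mp$, an arrival taken backward with its signs negated has the law of a departure, and conversely. The run is obtained by joining these pieces. At each junction, past and future are conditionally independent, given either $(W_t,S_t)$ or $b_0^t$ and the current stacks. This description determines the law of the run and is invariant under the reversal. ∎

For a function $Y$ of the run, let $\check Y$ be its value on the reversed run. Thus $Y$ and $\check Y$ have the same law. Define
$$
Z(\phi)=\sum_{t=1}^N\phi(b_0^t),\qquad \Sigma_j(\phi)=\sum_{t=1}^N\{\phi(b_j^t)+\phi(a_j^t)\},\qquad L(\phi)=Z(\phi)+\sum_{j=1}^\ell\Sigma_j(\phi). \tag{3}
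$$
The sum $L(\phi)$ runs over all $mN$ moves drawn. If $\phi\in L^2(\lambda)$ and $\kappa\phi=0$, its terms are martingale differences when listed in the order of drawing. Hence
$$
\|L(\phi)\|^2=mN\|\phi\|^2. \tag{4}
$$
The stacks give the other sums in (3) a drift. The next lemma shows that the drifts of departures and arrivals cancel.

**Lemma 2.** *Let $\phi\in L^2(\lambda)$ satisfy $\kappa\phi=0$, and let $0\le j\le\ell$. Put $d_j(w,S)=\mathbb E[\phi(b_j^1)\mid W_0=w,S_0=S]$ and*
$$
T_j(\phi)=\sum_{t=1}^N\phi(b_j^t)-\sum_{t=1}^{N-1}d_j(W_t,S_t).
$$
*Then $\Sigma_j(\phi)=T_j(\phi)+\check T_j(\phi)$ and $\|T_j(\phi)\|^2\le N\|\phi\|^2$. Consequently,*
$$
\|\Sigma_j(\phi)\|\le2\sqrt N\|\phi\|,\qquad\|Z(\phi)\|\le2m\sqrt N\|\phi\|. \tag{5}
$$

*Proof.* The move $b_j^1$ is either a plain draw or a member of a pair read from $S_0$. In the first case $d_j=0$. In the second, negating $S_0$ exchanges the two moves when their labels differ, and the two moves are exchangeable when their labels agree. In both cases,
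$$
d_j(w,S)+d_j(w,-S)=2\kappa\phi(w)=0 .
$$
Since $\check T_j(\phi)=\sum_{t=1}^N\phi(a_j^t)-\sum_{t=1}^{N-1}d_j(W_t,-S_t)$, the identity follows.

Next, $T_j(\phi)$ is the sum of $\phi(b_j^1)$ and of the martingale differences $\phi(b_j^t)-d_j(W_{t-1},S_{t-1})$, $2\le t\le N$. These $N$ terms are orthogonal, and each has norm at most $\|\phi\|$ by Lemma 1. This gives the bounds on $T_j$ and $\Sigma_j$. Finally, (3) and (4) yield $\|Z(\phi)\|\le(\sqrt m+2\ell)\sqrt N\|\phi\|$. ∎

The purpose of the stacks is to make the sums $\Sigma_j$ nearly equal. They do so at a speed that does not depend on the target or on the proposal.

**Proposition 1.** *If $\chi$ is a function of the label and $1\le j\le\ell$, then*
$$
\|\Sigma_{j-1}(\bar\chi)-\Sigma_j(\bar\chi)\|\le9|\chi|_\infty K^{1/2}N^{1/4}.
$$

*Proof.* The two moves of a pair have the same origin. The difference to be bounded is therefore the sum of $\chi(e)-\chi(e')$ over all pairs $(e,e')$ read or written at level $j$. Pairs with equal labels contribute zero. A pair with label set $\tau$ contributes $s(e,e')\omega_\tau$, where the constant $\omega_\tau$ satisfies $|\omega_\tau|\le2|\chi|_\infty$.

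A sign that is written and later read gives two opposite contributions. What remains is the contribution $Y$ of the signs of $S_0$ that are read, and that of the written signs that are never read. The reversal exchanges these two sets, so the difference equals $Y+\check Y$.

Let $U$ be the number of signs of $S_0$ read at level $j$. Reveal each sign of $S_0$ only when it is read. It is then uniform and independent of everything revealed before, including its label set $\tau$. Hence
$$
\|Y\|^2\le4|\chi|_\infty^2\,\mathbb E U. \tag{6}
$$

It remains to bound $\mathbb EU$. Fix $\tau$, and let $r_\tau(w)$ be the probability that two independent moves from $w$ have label set $\tau$. Let $\eta_t$ and $\eta_t'$ indicate that iteration $t$ reads from, respectively writes on, the stack $(j,\tau)$. The number $U_\tau$ of initial signs read from this stack is the largest excess of reads over writes during the run. Thus
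$$
U_\tau\le1+\max_{0\le n\le N}\sum_{t\le n}(\eta_t-\eta'_t).
$$

Subtract from each indicator the value of $r_\tau$ at the state where the operation takes place. One operation takes place at $W_{t-1}$ and the other at $W_t$. The subtracted terms therefore telescope, and change each partial sum by at most $1$.

The centered read indicators are martingale differences with variance at most $\mu(r_\tau)$. By Doob's inequality, their largest absolute partial sum has mean at most $2\sqrt{N\mu(r_\tau)}$. By Lemma 1, the centered write indicators have the same law when listed backward. An initial sum is the total minus a final sum, so their largest absolute partial sum has mean at most $3\sqrt{N\mu(r_\tau)}$. Hence
$$
\mathbb EU_\tau\le2+5\sqrt{N\mu(r_\tau)}.
$$

There are at most $K^2/2$ label sets, and $\sum_\tau\mu(r_\tau)\le1$. The Cauchy–Schwarz inequality gives $\mathbb EU\le K^2+4K\sqrt N$. Since also $U\le N$, we have $\mathbb EU\le5K\sqrt N$ whether or not $K\le\sqrt N$. The result follows from (6), because $4\sqrt5<9$. ∎

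## 3. Convergence properties

From now on, the ordinary Metropolis–Hastings kernel $P$ is $\pi$-irreducible and $p>0$ holds $\pi$-almost everywhere. Let $M_N=Z(I)$ be the number of acceptances in $N$ iterations. We study the estimator
$$
\delta_N^{k,\ell}=\frac{Z((B+AI)h)}{Z(B+AI)} .
$$
Each completed stay receives the weight $A+B\mathfrak n_i$ of (1). For $k=0$, this is the plain average $N^{-1}\sum_{t=0}^{N-1}h(X_t)$.

For $h\in L^2(\pi)$, let $\sigma^2(h)$ be the limit of $N$ times the variance of the plain average under the ordinary stationary chain. Our only assumption on $h$ will be $\sigma^2(h)<\infty$.

Theorem 1 of Deligiannidis and Lee (2018), which extends a result of Doucet et al. (2015), relates this assumption to the accepted values. Let $\pi(h)=0$. Then $\sigma^2(h)<\infty$ if and only if $\pi(h^2/p)<\infty$ and $h/p$ has a finite asymptotic variance $\tilde\sigma^2$ along the stationary chain of accepted values. In that case,
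$$
\Gamma=\pi(p)^2\tilde\sigma^2=\pi(p)\{\sigma^2(h)+\pi(h^2)-\pi(h^2/p)\}. \tag{7}
$$
Our assumption is thus the finite-variance form of the hypotheses of Douc and Robert (2011), who postulate limit theorems for the ideal estimator. The constants $\Gamma$, $v_k$ and $V_k$ always refer to the ordinary algorithm, and $V_0=\pi(p)\sigma^2(h)$.

A run of length $N$ may use its own labelling $c_N$, with $K_N$ labels. For a function $F$ of the state, put $\nabla F=F^*-F$. Let $\mathcal G$ be the closure of $\{\nabla F:F\in L^2(\mu)\}$ in $L^2(\lambda)$. Every $\Phi\in\mathcal G$ satisfies $\Phi^*=-\Phi$, and so vanishes on rejected moves.

**Lemma 3.** *For stationary runs with fixed $\ell$ and arbitrary labellings:*

1. *$\|Z(\Phi)\|=o(\sqrt N)$ for every $\Phi\in\mathcal G$;*
2. *$Z(\phi)/N\to\lambda(\phi)$ in $L^1$ for every $\phi\in L^1(\lambda)$.*

*Proof.* If $\Phi^*=-\Phi$, then $\check Z(\Phi)=-Z(\Phi)$. Therefore
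$$
2Z(\Phi)=Z(\bar\Phi)-\check Z(\bar\Phi)+\kappa\Phi(W_0)-\kappa\Phi(W_N),
$$
and (5) gives $\|Z(\Phi)\|\le(2m\sqrt N+1)\|\Phi\|$. Apply this to $\Phi-\nabla F$. Since $Z(\nabla F)=F(W_N)-F(W_0)$ is bounded in $L^2$, the first assertion follows.

We have $\mathbb E|Z(\phi)|\le N\lambda(|\phi|)$, so it is enough to prove the second assertion on a dense subspace of $L^2(\lambda)$. It holds for constants, for gradients and, by (5), for functions with $\kappa\phi=0$.

A function orthogonal to all of these is a centered function $F$ of the state such that $\|\nabla F\|^2=-2\langle F,\nabla F\rangle=0$. Thus $F(w)=F(w')$ on accepted moves. Given $x$ and acceptance, $w$ and $w'$ are independent, so $F$ depends on $x$ only. It is then $P$-invariant, hence zero by irreducibility. ∎

The next lemma concerns only the ordinary algorithm. It identifies the martingale increment behind (2).

**Lemma 4.** *Let $\pi(h)=0$, $\sigma^2(h)<\infty$ and $f=(B+AI)h$. There exists $D\in L^2(\lambda)$ such that*
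$$
\kappa D=0,\qquad D-f\in\mathcal G,\qquad D-D^*\in\mathcal G,\qquad\pi(p)\|D\|^2=V_k .
$$

*Proof.* Let $\nu_h$ be the spectral measure of $h$ for $P$, so that $\sigma^2(h)=\int\frac{1+s}{1-s}\,\nu_h(ds)$. Put $F_\varepsilon=(1+\varepsilon-P)^{-1}h$. For functions of $x$, we have $\|\nabla F\|^2=2\langle F,(1-P)F\rangle$ and $\kappa\nabla F=(P-1)F$. Since $(1-s)^{-1}$ is $\nu_h$-integrable, dominated convergence shows that $\nabla F_\varepsilon$ is Cauchy as $\varepsilon\downarrow0$. Its limit $\Phi\in\mathcal G$ satisfies
$$
\kappa\Phi=-h,\qquad\|\Phi\|^2=\sigma^2(h)+\pi(h^2).
$$

Put $G=h(A+B/p-1/p)$. In the ordinary algorithm, $A+B/p$ is the conditional mean of (1) given $w$. Hence $\mathbb E[G|x]=0$ and
$$
h^2v_k=\mathbb E[G^2|x]+h^2\,\mathbb E[B^2|x]\,\frac{1-p}{p^2}. \tag{8}
$$
Moreover, $B\le1$ and $\mathbb E[(A+B/p)^2|x]\le2/p^2$. Since $\pi(h^2/p)<\infty$, we get $f\in L^2(\lambda)$, and both $G$ and $g=h(A+B)$ are square integrable under $p\,d\mu$. Truncation and the bound $\|\nabla F\|^2\le4\mu(pF^2)$ then show that $\nabla G$ and $\nabla g$ belong to $\mathcal G$.

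Set $D=f+\Phi+\nabla G$. Since $f^*-f=\nabla g$, both $D-f$ and $D-D^*$ belong to $\mathcal G$. Using $\nabla G=I(G^*-G)$, we obtain
$$
D=hB(1-I/p)+I(\Phi+h/p)+IG^* .
$$
Each term has mean zero given $w$, so $\kappa D=0$. The third term has mean zero given $(w,x',u)$, and the second has mean zero given $(w,I)$. The three terms are therefore orthogonal, and
$$
\|D\|^2=\mu\Big(h^2B^2\frac{1-p}{p}\Big)+\big\{\|\Phi\|^2-\pi(h^2/p)\big\}+\mu(pG^2).
$$
By (2), (7) and (8), this equals $V_k/\pi(p)$. ∎

To treat all functions at once, we let the labellings become finer slowly:
$$
\text{the }\sigma\text{-fields }\sigma(c_N)\text{ increase and generate that of the moves},\qquad K_N=o(\sqrt N). \tag{9}
$$
Such sequences exist on every standard Borel space, and can be chosen without reference to $\pi$, $q$ or $h$. In Euclidean space, one may use the dyadic cells of a slowly growing box, with one more label for its complement.

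**Theorem 1.** *Fix $k\in\{0,1,\dots,\infty\}$ and $\ell\ge0$. Let $X_0$ have any law absolutely continuous with respect to $\pi$, and draw its $k$ proposals independently from $q(\cdot|X_0)$.*

(i) *If $h\in L^1(\pi)$, then for arbitrary labellings,*
$$
\delta_N^{k,\ell}\xrightarrow{\ \mathbb P\ }\pi(h).
$$

(ii) *If $h\in L^2(\pi)$, $\sigma^2(h)<\infty$ and (9) holds, then*
$$
\sqrt{M_N}\,\big(\delta_N^{k,\ell}-\pi(h)\big)\xrightarrow{\ \mathcal L\ }\mathcal N\Big(0,\frac{V_k}{2\ell+1}\Big).
$$

*Proof.* Suppose first that the run is stationary. Under $\lambda$, we have $\mathbb E[B+AI\mid x]=1$. Lemma 3 therefore gives (i), together with
$$
Z(B+AI)/N\xrightarrow{\ \mathbb P\ }1,\qquad M_N/N\xrightarrow{\ \mathbb P\ }\pi(p). \tag{10}
$$

For (ii), we may assume that $\pi(h)=0$. Take $f$ and $D$ from Lemma 4, and fix $\varepsilon>0$. By (9), there is a function $\chi$ of some label $c_{N_0}$ with $\|D-\chi\|\le\varepsilon$. It is bounded, and it is a function of $c_N$ for all $N\ge N_0$. Since $\kappa D=0$, we also have $\|D-\bar\chi\|\le\varepsilon$. Lemma 2 and Proposition 1 yield
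$$
\|\Sigma_{j-1}(D)-\Sigma_j(D)\|\le4\varepsilon\sqrt N+9|\chi|_\infty K_N^{1/2}N^{1/4},\qquad1\le j\le\ell .
$$

Write $\simeq$ for equality up to a term that is $o(\sqrt N)$ in $L^2$. Since $\varepsilon$ is arbitrary and $K_N=o(\sqrt N)$, we have $\Sigma_j(D)\simeq\Sigma_0(D)$ for every $j$. By Lemmas 3 and 4,
$$
\Sigma_0(D)=2Z(D)-Z(D-D^*)\simeq2Z(D),\qquad Z(D)\simeq Z(f).
$$
Substituting in (3) gives
$$
L(D)\simeq(2\ell+1)\,Z(f). \tag{11}
$$

Now $L(D)$ is a martingale. The sum of its conditional variances is
$$
\sum_{t=1}^N\big\{(\ell+1)\,\kappa(D^2)(W_{t-1})+\ell\,\kappa(D^2)(W_t)\big\}.
$$
After division by $N$, this converges in probability to $m\|D\|^2$ by Lemma 3. The conditional Lindeberg sum of $L(D)/\sqrt N$ has mean $m\lambda(D^2\mathbb I\{|D|>\varepsilon\sqrt N\})$, which tends to zero. The central limit theorem for martingale arrays with constant limiting variance [Hall and Heyde (1980), Corollary 3.1] shows that $L(D)/\sqrt N$ converges in law to $\mathcal N(0,m\|D\|^2)$. By (11),
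$$
Z(f)/\sqrt N\xrightarrow{\ \mathcal L\ }\mathcal N(0,\|D\|^2/m).
$$
Assertion (ii) follows from (10) and $\pi(p)\|D\|^2=V_k$.

For a general initial law, approximation in total variation reduces the problem to a bounded density with respect to $\pi$. The law of the run then has a bounded density with respect to the stationary law, uniformly in $N$. All the convergences in probability above persist, and $L(D)$ is still a square-integrable martingale. The same argument applies. ∎

A fixed starting point with $\pi(x)p(x)>0$ is covered by running the ordinary algorithm until its first acceptance.

The case $\ell=0$ recovers the variance (2), and every $\ell\ge1$ strictly lowers it unless it is already zero. When $\Gamma>0$, a large enough $\ell$ also improves on the ideal weights.

Often $\ell=1$ suffices. Let $\pi(h)=0$, and suppose that the kernel of the accepted values is a positive operator. Its autocovariances are then nonnegative, so $\Gamma\ge\pi(p)\pi(h^2/p)\ge V_0-\Gamma$. Hence
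$$
\frac{V_0}{3}\le\frac23\,\Gamma\le\frac23\,V_\infty .
$$
In this case the plain average with two unevaluated proposals per iteration improves on every weight (1) and on $1/p$. Positivity holds for independence samplers and for Gaussian random walks. There $\pi(x)q(y|x)\alpha(x,y)$ equals, respectively,
$$
\pi(x)\pi(y)\min\Big\{\frac{q(x)}{\pi(x)},\frac{q(y)}{\pi(y)}\Big\}\qquad\text{and}\qquad q(y|x)\min\{\pi(x),\pi(y)\},
$$
and both are positive semidefinite kernels.

In high dimension, a labelling fine enough to approach the limit in Theorem 1 may require a very long run. The next result applies to any fixed labelling and any run length.

**Theorem 2.** *Consider a stationary run with $k<\infty$ and $K$ labels, and let $h$, $f$ and $D$ be as in Lemma 4. For every $N\ge1$ and every function $\chi$ of the label,*
$$
\frac{\|Z(f)\|}{\sqrt N}\le\Big\{\frac{\|D\|^2}{m}+\Big(1-\frac1m\Big)\|D-\bar\chi\|^2\Big\}^{1/2}+\frac{3\ell|\chi|_\infty K^{1/2}}{N^{1/4}}+\frac{(k+1)\|h\|}{\sqrt N}. \tag{12}
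$$
*In particular, for $k=0$, every $\ell$ and every labelling,*
$$
\|\delta_N^{0,\ell}-\pi(h)\|\le\frac{\sigma(h)}{\sqrt N}+\frac{\|h-\pi(h)\|}{N}. \tag{13}
$$

*Proof.* Since $D-f\in\mathcal G$, we have $D+D^*=f+f^*=2f+\nabla g$, where $g=h(A+B)$. Thus
$$
2Z(f)=\Sigma_0(D)+g(W_0)-g(W_N),\qquad\|g\|\le(k+1)\|h\|. \tag{14}
$$
By (3), $L+\check L=\Sigma_0+2\sum_{j\ge1}\Sigma_j$. It follows that
$$
\Sigma_0(\bar\chi)=\frac{L(\bar\chi)+\check L(\bar\chi)}{m}+\Delta,\qquad \Delta=\frac2m\sum_{j=1}^\ell\{\Sigma_0(\bar\chi)-\Sigma_j(\bar\chi)\}.
$$
Proposition 1 and the inequality $\ell(\ell+1)/m\le2\ell/3$ give $\|\Delta\|\le6\ell|\chi|_\infty K^{1/2}N^{1/4}$.

Put $\phi=D-\bar\chi$ and $Y=T_0(\phi)+L(\bar\chi)/m$. By Lemma 2,
$$
\Sigma_0(D)=Y+\check Y+\Delta. \tag{15}
$$
Increments of $T_0(\phi)$ and $L(\bar\chi)$ from different iterations are orthogonal. Within iteration $t$, the increment of $L(\bar\chi)$ is centered given the past, and its arrival part is centered given the past and the departure. Moreover, the $b_j^t$ are i.i.d. given $W_{t-1}$. Hence
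$$
\mathbb E[T_0(\phi)L(\bar\chi)]=\sum_{t=1}^N\mathbb E\Big[\phi(b_0^t)\sum_{j=0}^\ell\bar\chi(b_j^t)\Big]=N\langle\phi,\bar\chi\rangle .
$$
With (4) and Lemma 2, this gives
$$
\frac{\|Y\|^2}{N}\le\|\phi\|^2+\frac{2\langle\phi,\bar\chi\rangle+\|\bar\chi\|^2}{m}=\frac{\|D\|^2}{m}+\Big(1-\frac1m\Big)\|\phi\|^2 .
$$
Inequality (12) follows from (14) and (15). Taking $k=0$ and $\chi=0$ gives (13). ∎

Thus no choice of labels increases the asymptotic variance. The part of $D$ explained by the labels has its variance divided by $2\ell+1$, and neither $D$ nor $\chi$ has to be computed. If $k=0$, (9) holds and $\ell_N\to\infty$ with $\ell_N^2K_N=o(\sqrt N)$, then (12) also gives a mean squared error of order $o(1/N)$.

It remains to ask whether the spare draws could be put to better use. For $k=0$, Theorem 1 gives the variance $\sigma^2(h)/m$ on the scale $\sqrt N$. No smaller universal factor is possible from the same information.

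**Proposition 2.** *Consider a randomized procedure that knows $h$ and accesses $(\pi,q)$ only through one draw from $\pi$, at most $mN$ draws from $q$ at points of its choice, and values of $\rho$. Suppose that, for all $(\pi,q,h)$ as in Theorem 1(ii), its output $\hat\delta_N$ satisfies*
$$
\sqrt N\{\hat\delta_N-\pi(h)\}\xrightarrow{\ \mathcal L\ }\mathcal N(0,v)\qquad\text{with } v\le\gamma\,\sigma^2(h).
$$
*Then $\gamma\ge1/m$.*

*Proof.* Take $\mathcal X=\{0,1\}$ and $h(x)=x$, and let $\pi=q(\cdot|x)$ be Bernoulli with parameter $\theta\in(0,1)$. Then $\rho\equiv1$ and $\sigma^2(h)=\theta(1-\theta)$. The procedure is a randomized estimator of $\theta$ based on $n=mN+1$ independent observations. On the scale $\sqrt n$, its asymptotic variance is $mv(\theta)$.

In a regular parametric model, an estimator that is asymptotically centered normal at every parameter has asymptotic variance at least the inverse Fisher information at almost every parameter [Bahadur (1964)]. Randomization is covered by attaching an independent uniform variable to each observation. Hence $mv(\theta)\ge\theta(1-\theta)$ for almost every $\theta$. ∎

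Proposition 2 does not restrict methods that use the values of $\pi$ and $q$ separately. Note also that our gain is measured per target evaluation. It becomes a gain in computing time when drawing and labelling a move is cheap compared with testing it.

## 4. Illustrations

Both examples are computed in closed form, with $k=0$ and a stationary start. In each, the Poisson equation $F-PF=h$ has a solution in $L^2(\pi)$, so that we can take $D=h+\nabla F$.

The first is the geometric example of Douc and Robert (2011). The target is $\pi(x)=\beta(1-\beta)^x$ on the nonnegative integers. The proposal is uniform on $\{x-1,x+1\}$ for $x>0$ and on $\{0,1\}$ for $x=0$, so that $p=1-\beta/2$. For $h=\mathbb I_{x=0}-\beta$, one may take $F(x)=-2x$. This gives
$$
\sigma^2(h)=(1-\beta)(4-\beta),\qquad\frac{\Gamma}{V_0}=1-\frac{\beta^2}{(2-\beta)(4-\beta)} .
$$

Label a move by its proposed step $x'-x\in\{1,0,-1\}$, and let $\chi$ take the respective values $0$, $2(1-\beta)$ and $2(2-\beta)$. Then $\bar\chi=\mathbb E[D\mid x,x']$ and $\|D-\bar\chi\|^2=2\beta(1-\beta)$. Theorem 2 yields
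$$
\limsup_{N\to\infty}\frac{N\|\delta_N^{0,\ell}\|^2}{\sigma^2(h)}\le\frac1m+\Big(1-\frac1m\Big)\frac{2\beta}{4-\beta} .
$$
At $\beta=0.2$, the ideal weights retain more than $99\%$ of the variance. With three labels and two unevaluated proposals per iteration, the plain average retains less than $41\%$.

The second example shows that a coarse labelling can work in every dimension. Let the target be standard normal on $\mathbb R^d$, and propose $x'=rx+\sqrt{1-r^2}\,\zeta$, where $|r|<1$ and $\zeta$ is standard normal. Every proposal is accepted, so the weights (1) bring no improvement. For $h(x)=x_1$, we have $F(x)=x_1/(1-r)$ and $D=\sigma(h)\zeta_1$, with $\sigma^2(h)=(1+r)/(1-r)$.

Label a move by the sign of $\zeta_1$, and take $\chi=\sigma(h)\,\mathbb E|\zeta_1|\operatorname{sgn}\zeta_1$. For $\ell=1$, inequality (12) gives
$$
\sqrt N\,\|\delta_N^{0,1}\|\le\sigma(h)\big(0.76+3.4N^{-1/4}\big)+N^{-1/2}
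$$
for all $d$, $r$ and $N$. Two labels thus remove at least $42\%$ of the asymptotic variance, with constants that depend neither on the dimension nor on the mixing time.
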